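# Decoder-Side Principal Component Analysis of Arbitrary Data From a Few Random Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—In compressive-projection principal component analysis (CPPCA), each data vector in $\mathbb R^N$ is seen through one of $J$ random $K$-dimensional projections, and the decoder must find both a basis and coefficients. The original analysis assumes widely separated eigenvalues and does not bound the reconstruction error. It is shown here that no assumption on the data is needed if vectors are assigned to projections at random and a few may be given up. Let $K\ge C(L+\log J)$ and $J\ge\max\{CN/K,\log N\}$, with $C$ an absolute constant. For every dataset, with probability 0.9, a polynomial-time decoder flags $O(JL)$ vectors and reconstructs all the others in one $L$-dimensional basis. Their squared error is at most $1+O(L/K)$ times that of exact $L$-component PCA, plus a term that decays geometrically with the number of iterations. For $C(L+\log N)\le K\le N/(C\log N)$ and $J$ of order $N/K$, the number of projections, the number of flagged vectors, and the excess distortion are simultaneously optimal up to constants among nonadaptive schemes that take $K$ linear measurements of each vector. The main tool is a procedure that intersects Ritz subspaces in the sense of the median.**

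***Index Terms*—Low-rank approximation, principal component analysis (PCA), random projections, Rayleigh–Ritz theory.**

## I. Introduction

Principal component analysis (PCA) gives the best $L$-dimensional representation of a dataset, but a small sensor may be unable to compute it. Fowler [1] proposed compressive-projection PCA (CPPCA) to move this work to the receiver. The sensor divides its $M$ vectors into $J$ partitions and applies one random $K$-dimensional projection to each partition. The receiver estimates the principal directions from the Ritz vectors of the projected data. The number of projections is small: the experiments of [1] use $J=20$ for $M=10{,}000$.

The underlying question is whether such a sensor can deliver the distortion of true PCA. The analysis in [1] addresses one step of it, showing that a Ritz vector is close to a projected eigenvector when the eigenvalues are widely separated. It also presumes that all partitions have nearly the same covariance. The later error guarantees known to us use a separate projection for every vector. They are additive, or they depend on the incoherence and conditioning of the data (see Section V).

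We answer the question for arbitrary data. The encoder is that of [1], with the partition chosen at random. Suppose that $J$ is even and
$$
C(L+\log J)\le K\le N,\qquad J\ge\max\{CN/K,\ \log N\}. \tag{1}
$$
Let $D_L$ be the total squared error of exact $L$-component PCA on $X=[x_1\cdots x_M]$. Our decoder returns an orthonormal $N\times L$ basis $\Psi$, coefficients $\check x_m$, and a set $\mathcal E$ of flagged indices. For every $X$, with probability at least 0.9,
$$
\sum_{m\notin\mathcal E}\|x_m-\Psi\check x_m\|^2\le\Big(1+\frac{CL}{K}\Big)D_L+\varepsilon\|X\|_F^2,
\qquad |\mathcal E|\le CJL. \tag{2}
$$
The tolerance $\varepsilon$ affects only the running time. Neither $J$, $K$, nor the bound on $|\mathcal E|$ depends on $M$ or on the data. With $J$ of order $N/K$, the sensor stores $O(N)$ measurement directions. The flagged vectors then account for $O(NL)$ measurements, which is the order of the cost of transmitting the basis.

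There are three contributions. The first is a *median intersection* procedure, which finds one low-dimensional subspace close to every vector that is close to half of the Ritz subspaces. The second is the decoder that achieves (2). The third is a set of matching lower bounds. Our constants are large and have not been optimized. We report no experiments and do not treat quantization.

Section II fixes the model. Section III develops the median intersection, and Section IV gives the decoder and the lower bounds. Section V discusses earlier work, and Section VI concludes. All proofs are in the appendices.

## II. Background

### A. PCA and the Encoder

Let $X\in\mathbb R^{N\times M}$ be fixed and nonzero. As in [1], PCA is taken about the origin. Let $\mathcal V$ be spanned by $L$ leading eigenvectors of $XX^T$, and put
$$
\rho_m=\operatorname{dist}^2(x_m,\mathcal V),\qquad D_L=\sum_m\rho_m .
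$$
We write $\Pi_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$, and $\Pi_{\mathcal U}^\perp=I-\Pi_{\mathcal U}$. The submatrix of columns indexed by $\mathcal S$ is $X_{\mathcal S}$. Unmarked norms are Euclidean or spectral. The letters $C,c$ denote positive absolute constants that may change from line to line.

Each vector independently receives a uniform label in $\{1,\dots,J\}$, and $X_j$ collects the vectors with label $j$. The encoder sends $P_j^TX_j$, where the $P_j$ are independent, uniformly distributed orthonormal $N\times K$ matrices. The decoder knows the labels and the $P_j$.

The decoder can convert these measurements to Gaussian ones. Let $k=\lfloor K/4\rfloor$, and draw independent $N\times K$ matrices $\Gamma_j$ with independent $\mathcal N(0,1/k)$ entries. By the polar decomposition, $P_j(\Gamma_j^T\Gamma_j)^{1/2}$ has the same law as $\Gamma_j$. Splitting its columns gives independent $N\times k$ Gaussian matrices $G_j^{(1)},\dots,G_j^{(4)}$ for which the decoder knows $G_j^{(i)T}X_j$. We abbreviate $G_j=G_j^{(1)}$.

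### B. Ritz Subspaces

Let $\mathcal P_j$ be the range of $G_j$. The Ritz values $\lambda_{j1}\ge\dots\ge\lambda_{jk}$ and Ritz vectors $u_{j1},\dots,u_{jk}$ are the eigenpairs of $\Pi_{\mathcal P_j}X_jX_j^T\Pi_{\mathcal P_j}$ on $\mathcal P_j$. Define the *Ritz subspace*
$$
\mathcal Q_j=\mathcal P_j^\perp\oplus\operatorname{span}\{u_{j1},\dots,u_{jr}\}. \tag{3}
$$
The decoder of [1] forms these spaces with a single Ritz vector and seeks a direction with small mean squared distance to them.

Two difficulties arise for general data. Without eigenvalue gaps, individual Ritz vectors cannot be matched across partitions, so we take $r>1$. In addition, a direction may be present in most partitions and absent from a few. Those few can dominate a mean, so we use a median.

## III. Analysis of Ritz Subspaces

### A. Median Intersection

Consider $h$ independent matrices $G_1,\dots,G_h$ as above and any subspaces $\mathcal Q_j$ with $\dim G_j^T\mathcal Q_j\le r$. Put $F_j=G_j\Pi^\perp_{G_j^T\mathcal Q_j}$, so that
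$$
\|F_j^Tx\|=\min_{q\in\mathcal Q_j}\|G_j^T(x-q)\|. \tag{4}
$$
The median of $h$ numbers means the $\lceil h/2\rceil$th smallest.

The *median intersection with parameter $r$ and accuracy $\eta\in(0,1)$* is computed as follows. Start with $B_0=I$. For $i=1,\dots,n$, where $n=\lceil100\log(1/\eta)\rceil$, set $B=B_{i-1}$ and carry out three steps.

1. Form
$$
H=\frac1h\sum_{j=1}^hH_j,\qquad H_j=F_j\big(I+F_j^T(B-I)F_j\big)^{-1}F_j^T .
$$
2. Let $\Theta$ project onto the $20r$ lowest eigenvectors of $B^{1/2}HB^{1/2}$, and put $\widehat B=B^{1/2}(I+19\Theta)B^{1/2}$.
3. Let $\beta_i$ be the $(600r+1)$th largest eigenvalue of $\widehat B$. Obtain $B_i$ by replacing each eigenvalue $\lambda$ of $\widehat B$ with $\max\{\lambda/\beta_i,1\}$.

Finally, choose $i^*\in\{0,\dots,n\}$ to minimize $\sum_{l\le i}(\log\beta_l-0.2)$, and return $\mathcal W=\operatorname{range}(B_{i^*}-I)$.

Step 2 stretches $B$ along the directions that agree best with the $\mathcal Q_j$, measured in the current metric. Step 3 keeps the rank of $B-I$ bounded.

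*Theorem 1:* Let $r\ge1$, $Cr\le k\le N$, and $hk\ge CN$. With probability at least $1-3e^{-chk}$ over the $G_j$, the following holds for all $\eta$ and all subspaces with $\dim G_j^T\mathcal Q_j\le r$. The median intersection has $\dim\mathcal W\le600r$, and every $x\in\mathbb R^N$ satisfies
$$
\operatorname{dist}^2(x,\mathcal W)\le70\operatorname*{med}_j\|F_j^Tx\|^2+\eta\|x\|^2. \tag{5}
$$

*Proof:* See Appendix II. ∎

Different vectors may agree with different halves of the subspaces, and (5) covers all of them. The same projections are used in every iteration, so higher accuracy costs no additional measurements.

### B. Ritz Subspaces of Arbitrary Data

From now on assume (1), and fix $\varepsilon\in(0,1)$. Put
$$
h=\frac J2,\qquad r=\lfloor c_0k\rfloor,\qquad \eta=\frac{\varepsilon}{Jk},\qquad T=D_L+\varepsilon\|X\|_F^2,\qquad \sigma=\frac T{Jk}. \tag{6}
$$
The absolute constant $c_0\le10^{-8}$ is chosen so that Theorem 1 applies with parameter $601r$. By (1), $r\ge2L$. The quantities $T$ and $\sigma$ appear only in the analysis. Note that $\eta\|X\|_F^2\le\sigma$.

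*Theorem 2:* Fix $h$ of the $J$ labels, and let $\mathcal W$ be the median intersection of their Ritz subspaces (3). With probability at least 0.99, there is a set $\mathcal R$ of at most $CJL$ indices such that
$$
\operatorname{dist}^2(x_m,\mathcal W)\le C(\rho_m+\sigma)\quad(m\notin\mathcal R),
\qquad
\sum_{m\notin\mathcal R}\operatorname{dist}^2(x_m,\mathcal W)\le CT. \tag{7}
$$

*Proof:* See Appendix III. ∎

The bound applies also to vectors from the partitions that were not used. It loses a constant factor, however, and $\mathcal W$ may have dimension well above $L$. The decoder removes both losses.

## IV. Decoding Algorithm

### A. Basis Recovery

Split the labels into halves $\mathcal J_1,\mathcal J_2$, and let $\mathcal M_a$ index the vectors with labels in $\mathcal J_a$. Put $s=C_0JL$ for a sufficiently large absolute integer $C_0$. In formulas for a single vector $x_m$, $j$ denotes its label. Perform Steps 1–3 for $a=1,2$, and then Step 4.

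1. *Intersect.* Let $\mathcal W_a$ be the median intersection, with parameter $r$, of the $\mathcal Q_j$ with $j\notin\mathcal J_a$.
2. *Flag.* For $m\in\mathcal M_a$, compute
$$
\widehat e_m=\frac{k}{k-\dim\mathcal W_a}\min_{w\in\mathcal W_a}\|G_j^{(2)T}(x_m-w)\|^2 .
$$
Let $\mathcal E_a$ index the $s$ largest values, or all of $\mathcal M_a$ if $|\mathcal M_a|\le s$.
3. *Enlarge.* Let $\mathcal W_a'$ be the median intersection, with parameter $601r$, of the $\mathcal Q_j+\mathcal W_a$ with $j\in\mathcal J_a$.
4. *Select.* Put $\mathcal E=\mathcal E_1\cup\mathcal E_2$, and let $\mathcal S$ be its complement. Let $U$ be an orthonormal basis of a subspace $\mathcal W$ of dimension $\lfloor k/16\rfloor$ that contains $\mathcal W_1+\mathcal W_1'+\mathcal W_2+\mathcal W_2'$. Form the matrix $Z$ with columns
$$
z_m=(G_j^{(3)T}U)^+G_j^{(3)T}x_m,\qquad m\in\mathcal S .
$$
Set $\Psi=U\widehat U$, where $\widehat U$ holds $L$ leading eigenvectors of $ZZ^T$.

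### B. Coefficient Recovery

The coefficients are found by least squares, as in [1], from the remaining measurements:
$$
\check x_m=(G_j^{(4)T}\Psi)^+G_j^{(4)T}x_m. \tag{8}
$$

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $J$ be even, let (1) hold, and let $0<\varepsilon<1$. For every $M$ and every $X\in\mathbb R^{N\times M}$, the decoder satisfies (2) with probability at least 0.9. It uses $O(MK^2+JKN^2\log(JK/\varepsilon))$ arithmetic operations, with eigendecompositions counted at cubic cost.

*Proof:* See Appendix IV. ∎

### C. Optimality

A *linear scheme* applies an $N\times K$ measurement matrix to each vector. The $M$ matrices may have any joint distribution that is independent of the data. Its decoder may be arbitrary, and returns a set $\mathcal E$ and a reconstruction $\widehat X$ of rank at most $L$.

Say that the scheme *achieves* $(s,\kappa)$ if, for each $\varepsilon>0$, there is a decoder that satisfies, for every $X$ with probability at least 0.9,
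$$
|\mathcal E|\le s,\qquad \sum_{m\notin\mathcal E}\|x_m-\widehat x_m\|^2\le\kappa D_L+\varepsilon\|X\|_F^2 .
$$

*Theorem 4:* Let $L\le K<N$, and suppose that a linear scheme achieves $(s,\kappa)$ with $s<M$.

- (a) The scheme cannot be confined to fewer than $N/K$ distinct matrices.
- (b) $s\ge L(\lceil N/K\rceil-1)$.
- (c) If $K\le N/24$ and $M$ is sufficiently large in terms of $N$ and $s$, then $\kappa\ge1+L/(13K)$.

*Proof:* See Appendix V. ∎

For $C(L+\log N)\le K\le N/(C\log N)$, condition (1) allows $J=O(N/K)$. Theorem 3 then meets all three bounds up to constants. Parts (b) and (c) apply even when every vector has its own projection. In this worst-case sense, using only $O(N/K)$ projections costs no more than constant factors.

Some randomness in the labels is necessary. Appendix V also shows that a fixed partition with $J\le L(\lceil N/K\rceil-1)$ parts can lose every vector of a dataset of rank at most $L$.

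## V. Connections to Other Work

The encoder and the idea of intersecting spaces of the form (3) are due to Fowler [1]. Monsalve *et al.* [2] also use partitions with shared projections, and estimate a common covariance by projected gradient descent.

Most theoretical work gives each vector an independent projection. Azizyan *et al.* [3] treat arbitrary data. Their covariance error is additive in the norms of the vectors and does not vanish when $D_L=0$. Results on low-rank column-wise sensing [4], [5] depend on the largest column norm, or on incoherence and the condition number. The sharp multitask rates of [6], [7] concern an exactly shared subspace under measurement noise, and depend on its weakest direction. Two-sided sketches [8] give relative error for every matrix, but they form linear combinations of different data vectors, which the sensor here does not do.

Kelner *et al.* [9] showed that incoherence can be dropped in matrix completion if 1% of the rows and columns are given up. The flagged set in (2) follows that viewpoint in a different measurement model.

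Several ingredients of the proofs have earlier sources.

- Step 3 of the median intersection is a multiplicative version of the shrinkage in Frequent Directions [10], and the repeated change of metric resembles the rescaled perceptron [11].
- Lemma 1(b) is a quantitative real analogue of the subspace-design property used in list decoding [12].
- The leave-one-out argument of Appendix III follows [13], [14].
- The excess-error identity in Lemma 5 is from Reiss and Wahl [15].
- Exchanging the roles of the two halves is the standard device of cross-fitting.

## VI. Conclusion

With a random partition, and under (1), the CPPCA encoder permits reconstruction of all but $O(JL)$ vectors of any dataset with nearly the distortion of exact PCA. Eccentricity is not needed. Over the range given in Section IV-C, the number of projections, the number of flagged vectors, and the excess distortion all have the best possible order. It remains open whether the two logarithmic conditions in (1) can be removed, and whether the constants can be made small enough for the dimensions used in [1].

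## Appendix I
## Preliminaries

Call an event *likely* if it fails with probability at most $10^{-3}$ when the absolute constants are sufficiently large. By Markov's inequality, a nonnegative random variable is likely to be at most $C$ times its mean.

*Proposition 1 ([16], [17, Sec. 10]):* Let $\Gamma$ be an $a\times b$ standard Gaussian matrix, let $\Phi$ be fixed, and let $u>0$.

- (a) Each of the bounds $\|\Gamma\|\le\sqrt a+\sqrt b+u$ and, for $a\ge b$, $\sigma_{\min}(\Gamma)\ge\sqrt a-\sqrt b-u$ fails with probability at most $e^{-u^2/2}$.
- (b) $\mathbb E\|\Gamma\Phi\|\le\sqrt a\|\Phi\|+\|\Phi\|_F$. The norm exceeds this bound by more than $u\|\Phi\|$ with probability at most $e^{-u^2/2}$.
- (c) If $a\ge b+2$, then $\mathbb E\|\Gamma^+\|_F^2=b/(a-b-1)$.

*Proposition 2 (Bernstein's inequality [18]):* If the $g_i$ are independent standard normal variables, $|w_i|\le1$, and $0<u\le1$, then
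$$
\Pr\Big\{\Big|\sum_{i=1}^nw_i(g_i^2-1)\Big|\ge un\Big\}\le2e^{-cu^2n}.
$$

In particular, for $\chi\sim\chi^2_\nu/\nu$ and $0\le u\le1$,
$$
\Pr\{\chi<1/2\}\le2e^{-c\nu},\qquad \Pr\{u\chi>2\}\le2ue^{-c\nu}. \tag{9}
$$
The second bound follows from $\Pr\{u\chi>2\}\le\frac u2\mathbb E[\chi 1_{\chi>2}]$ and the Cauchy–Schwarz inequality.

*Proposition 3 (matrix Bernstein inequality [19]):* Let the $Z_i$ be independent, centered, symmetric $N\times N$ matrices with $\|Z_i\|\le u$ and $\|\sum_i\mathbb EZ_i^2\|\le u$. Then $\Pr\{\|\sum_iZ_i\|>1/2\}\le2Ne^{-1/(10u)}$.

We also use a simple property of the median. If $f_1,\dots,f_h\ge0$ and $\mathcal G$ contains at least $3h/4$ of the indices, then at least $h/4$ members of $\mathcal G$ have $f_j$ no smaller than the median. Hence
$$
\operatorname*{med}_jf_j\le\frac4h\sum_{j\in\mathcal G}f_j. \tag{10}
$$

## Appendix II
## Proof of Theorem 1

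The iterates depend on the projections, so we first establish two properties that hold uniformly.

*Lemma 1:* With probability at least $1-3e^{-chk}$, both of the following hold.

- (a) $\frac1h\sum_{j\in\mathcal J}G_jG_j^T\preceq0.6I$ whenever $|\mathcal J|\le h/2$.
- (b) For every orthonormal $N\times620r$ matrix $U$, the matrices $U^TG_jG_j^TU$ have in total fewer than $hr$ eigenvalues below 0.9.

*Proof:* For (a), apply Proposition 1(a) to the concatenation of the $\sqrt k\,G_j$, $j\in\mathcal J$, with $u=0.03\sqrt{hk}$. We may assume $\sqrt N\le0.03\sqrt{hk}$, and $(2^{-1/2}+0.06)^2<0.6$. Since $k\ge C$, a union bound over at most $2^h$ sets leaves failure probability $e^{-chk}$.

For (b), put $D=620r$ and $b=hr$. Suppose that the claim fails. Then there are integers $b_j\ge0$ with sum $b$, and orthonormal $D\times b_j$ matrices $O_j$, such that $|f(U,U,O,O)|\ge0.1b$, where
$$
f(U,U',O,O')=\sum_j\operatorname{tr}\big[O_j^TU^T(G_jG_j^T-I)U'O_j'\big].
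$$
There are at most $4^b$ choices of $(b_j)$. Fix one. Give $U,U'$ the spectral norm, and give the tuples $O,O'$ the norm $\max_j\|O_j\|$.

The form $f$ is linear in each argument. Its maximum absolute value over the four unit balls is therefore at most twice its maximum over $1/8$-nets of those balls. The nets can be chosen to have at most $17^{2ND+2Db}$ quadruples.

For a fixed quadruple, the symmetric part of $U'O_j'O_j^TU^T$ has norm at most 1 and rank at most $2b_j$. Thus $kf$ is a sum of the kind in Proposition 2, with $2bk$ terms. It follows that $\Pr\{|f|\ge0.05b\}\le2e^{-cbk}$.

The logarithm of the total number of choices is at most $C(Nr+hr^2)$. Under the hypotheses this is at most $cbk/2$, and a union bound completes the proof. ∎

The rest of the argument is deterministic. Fix an iteration and write $B=I+A$. By Step 3, $A\succeq0$ and $\operatorname{rank}A\le600r$. The ridge-regression formula gives
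$$
\begin{aligned}
x^TH_jx&=\min_y\big\{\|y\|^2+\|F_j^T(x-A^{1/2}y)\|^2\big\},\\
x^TB^{-1}x&=\min_y\big\{\|y\|^2+\|x-A^{1/2}y\|^2\big\}.
\end{aligned} \tag{11}
$$

*An upper bound on $H$.* Let $\mu=\operatorname{med}_j\|F_j^Tx\|^2$. For the $\lceil h/2\rceil$ indices with the smallest values, take $y=0$ in the first line of (11). For the remaining indices, take the minimizer of the second line. That minimizer does not depend on $j$, and $\|F_j^Tv\|\le\|G_j^Tv\|$ for all $v$. Lemma 1(a) therefore gives
$$
x^THx\le\mu+0.6\,x^TB^{-1}x. \tag{12}
$$

*A lower bound on $H$.* Let $\mathcal T=B^{1/2}\operatorname{range}\Theta$, and choose a subspace $\mathcal U\supseteq\mathcal T+\operatorname{range}A$ of dimension $620r$. By Lemma 1(b), $\|G_j^Tv\|^2\ge0.9\|v\|^2$ on a subspace of $\mathcal U$ of codimension $b_j$, where $\sum_jb_j\le hr$. Imposing also $G_j^Tv\perp G_j^T\mathcal Q_j$ gives a subspace $\mathcal U_j$, of codimension at most $b_j+r$ in $\mathcal U$, on which $\|F_j^Tv\|^2\ge0.9\|v\|^2$.

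The minimizer $y_j(x)$ in the first line of (11) is linear in $x$. Hence $x\mapsto x-A^{1/2}y_j(x)$ is a linear map from $\mathcal T$ to $\mathcal U$. The preimage of $\mathcal U_j$ has dimension at least $19r-b_j$, and on it (11) gives $x^TH_jx\ge0.9\,x^TB^{-1}x$. Since $H_j\succeq0$,
$$
\operatorname{tr}(\Theta B^{1/2}HB^{1/2})\ge\frac{0.9}h\sum_j(19r-b_j)\ge0.81\cdot20r .
$$
The $20r$ lowest eigenvalues thus average at least 0.81, so all the others are at least 0.81. Consequently,
$$
I-\Theta\preceq1.25\,B^{1/2}HB^{1/2}. \tag{13}
$$

*The recursion.* By (13),
$$
\widehat B^{-1}=B^{-1/2}(I-\Theta+\Theta/20)B^{-1/2}\preceq1.25H+0.05B^{-1}.
$$
Also $B_i\succeq\widehat B/\beta_i$. With $q_i=x^TB_i^{-1}x$, (12) yields
$$
q_i\le\beta_i(0.8\,q_{i-1}+1.25\,\mu). \tag{14}
$$

Since $\widehat B\succeq I$, we have $\beta_i\ge1$. Step 2 raises $\log\det B$ by $20r\log20\le60r$, and Step 3 lowers it by at least $600r\log\beta_i$. The log-determinant starts at zero and stays nonnegative. Therefore $\sum_{l\le n}\log\beta_l\le0.1n$.

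Put $a_i=\sum_{l\le i}(\log\beta_l-0.2)$. Then $-0.2i^*\le a_{i^*}\le a_n\le-0.1n$, so $i^*\ge n/2$. By the minimality of $a_{i^*}$, the product of the last $p$ factors $\beta_l$ up to time $i^*$ is at most $e^{0.2p}$, for every $p\le i^*$. Unrolling (14) gives
$$
q_{i^*}\le(0.8e^{0.2})^{i^*}\|x\|^2+\frac{1.25e^{0.2}}{1-0.8e^{0.2}}\,\mu\le0.98^{n/2}\|x\|^2+70\mu .
$$
Here $0.98^{n/2}\le\eta$. Finally, $B_{i^*}$ is the identity on $\mathcal W^\perp$, so $\operatorname{dist}^2(x,\mathcal W)\le q_{i^*}$. ∎

## Appendix III
## Proof of Theorem 2

*Ritz residuals.* Put $\theta_j=\|G_j\|^2\lambda_{j,r+1}$. By (3) and (4), every coefficient vector $b$ satisfies
$$
\|F_j^TX_jb\|^2\le\theta_j\|b\|^2. \tag{15}
$$
Since $r\ge2L$,
$$
\lambda_{j,r+1}\le\frac2r\sum_{i>L}\lambda_{ji}\le\frac2r\|\Pi_{\mathcal P_j}\Pi_{\mathcal V}^\perp X_j\|_F^2 .
$$
The norm $\|G_j\|$ is independent of $\mathcal P_j$, with $\mathbb E\|G_j\|^2\le CN/k$, and $\mathbb E\Pi_{\mathcal P_j}=(k/N)I$. Hence $\mathbb E\sum_j\theta_j\le CT/k=CJ\sigma$. For any fixed $h$ labels, it is therefore likely that
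$$
\theta_j\le C\sigma\quad\text{for all but at most }h/8\text{ of them.} \tag{16}
$$

*Leverages.* Define
$$
\tilde x_m=\frac{x_m}{\sqrt{\rho_m+\sigma}},\qquad
S_j=4I+\tilde X_j\tilde X_j^T,\qquad
\ell_{mj}=\tilde x_m^TS_j^{-1}\tilde x_m ,
$$
where $\tilde X_j$ collects the $\tilde x_m$ of partition $j$. Let $\ell^-_{mj}$ be the same quantity with $m$ deleted from $\tilde X_j$. It is independent of the label of $m$, and $\ell_{mj}\le\ell_{mj}^-$. If $m$ has label $j$, then $\ell_{mj}=\ell^-_{mj}/(1+\ell^-_{mj})$.

Let $\mathcal T$ be any subset of partition $j$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_{m\in\mathcal T}\tilde x_m\tilde x_m^T$. Then
$$
\sum_{m\in\mathcal T}\ell_{mj}\le\sum_i\frac{\lambda_i}{\lambda_i+4}\le L+\frac14\sum_{m\in\mathcal T}\frac{\rho_m}{\rho_m+\sigma}. \tag{17}
$$
Apply (17) to the members with $\ell^-_{mj}>1$. It gives $|\mathcal T|/2\le L+|\mathcal T|/4$, so there are at most $4L$ of them. Applied to the whole partition, it bounds the sum of $\min\{\ell^-_{mj},1\}$ over the members by $2L+\|\Pi_{\mathcal V}^\perp X_j\|_F^2/(2\sigma)$.

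By independence, the expected sum of a function of $\ell_{mj}^-$ over all $m$ is $J$ times its expected sum over partition $j$. With $u_{mj}=\min\{\ell_{mj},1\}$, we obtain
$$
\mathbb E\,\#\{m:\ell_{mj}>1\}\le4JL,\qquad
\mathbb E\sum_mu_{mj}\le2JL+\frac T{2\sigma}\le Jk. \tag{18}
$$
Let $\mathcal R$ consist of those $m$ for which $\ell_{mj}>1$ for more than $h/8$ of the chosen labels. Then $\mathbb E|\mathcal R|\le32JL$, so it is likely that $|\mathcal R|\le CJL$.

*Distances.* Write $\tilde x_m=\tilde X_jb+2g$, with $b=\tilde X_j^TS_j^{-1}\tilde x_m$ and $g=2S_j^{-1}\tilde x_m$. Then $\|b\|^2+\|g\|^2=\ell_{mj}$, and $g$ depends only on the labels. Since all normalizing factors are at most $\sigma^{-1/2}$, (15) gives
$$
\|F_j^Tx_m\|^2\le(\rho_m+\sigma)\,\ell_{mj}\,(2\theta_j/\sigma+8\chi_{mj}),
$$
where $\chi_{mj}\sim\chi_k^2/k$ given the labels.

For $m\notin\mathcal R$, at least $3h/4$ of the chosen labels have both $\ell_{mj}\le1$ and $\theta_j\le C\sigma$. On the likely event of Theorem 1, (10) now gives
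$$
\operatorname{dist}^2(x_m,\mathcal W)\le\frac Ch\sum_j(\rho_m+\sigma)u_{mj}(1+\chi_{mj})+\eta\|x_m\|^2. \tag{19}
$$
By (18), the right side summed over all $m$ has mean at most $C(D_L+Jk\sigma)+\sigma\le CT$. The second bound of (7) is therefore likely.

By (9) and (18), the probability that some $u_{mj}\chi_{mj}$ exceeds 2 is at most $2J^2ke^{-ck}$. By (1), it is likely that none does, and then (19) gives the first bound of (7). Five likely events were used. ∎

## Appendix IV
## Proof of Theorem 3

We work on the event that (7) holds for both $\mathcal W_1$ and $\mathcal W_2$. Take $C_0$ large enough that $|\mathcal R|\le s/2$ in each case. The constants in Lemmas 2–5 do not depend on $C_0$.

For Lemmas 2 and 3, fix $a$ and condition on the members and projections of the partitions outside $\mathcal J_a$. This determines $\mathcal M_a$ and $\mathcal W_a$. The labels within $\mathcal M_a$ remain independent and uniform on $\mathcal J_a$, and the projections of that half remain independent Gaussian matrices.

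Put $e_m=\Pi^\perp_{\mathcal W_a}x_m$ and $\bar e_m=\max\{\|e_m\|^2,\sigma\}$. Let $t_a$ be the $s$th largest $\bar e_m$ over $\mathcal M_a$, and define
$$
\mathcal S_a^+=\{m\in\mathcal M_a:\bar e_m\le4t_a\},\qquad R=[e_m]_{m\in\mathcal S_a^+}.
$$
If $|\mathcal M_a|\le s$, take instead $t_a=\sigma$ and $\mathcal S_a^+=\emptyset$, in which case both lemmas are trivial. Let the columns of $O_a$ be an orthonormal basis of the row space of $\Pi_{\mathcal V}X_{\mathcal S_a^+}$. There are at most $L$ of them. All these objects are fixed by the conditioning, and $t_a\ge\sigma$.

*Lemma 2:* It is likely that $\mathcal M_a\setminus\mathcal E_a\subseteq\mathcal S_a^+$ and
$$
t_a\le C\Big(\sigma+\frac1s\sum_{m\in\mathcal E_a}\rho_m\Big),\qquad\|R\|_F^2\le CT. \tag{20}
$$

*Proof:* The estimate $\widehat e_m$ is distributed as $\|e_m\|^2\chi_\nu^2/\nu$, with $\nu=k-\dim\mathcal W_a\ge k/2$. By (9) and (7), the probability that $\max\{\widehat e_m,\sigma\}/\bar e_m$ lies outside $[1/2,2]$ for some $m$ is at most
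$$
4e^{-ck}\sum_m\min\{1,\|e_m\|^2/\sigma\}\le CJke^{-ck}.
$$
It is therefore likely that all these ratios lie in $[1/2,2]$. In that case the unflagged indices have $\bar e_m\le4t_a$, and the flagged ones have $\bar e_m\ge t_a/4$.

At least $s/2$ flagged indices lie outside $\mathcal R$. Each of them satisfies $t_a\le C(\rho_m+\sigma)$ by (7). Averaging gives the first bound. For the second, $\|R\|_F^2\le CT+4t_a|\mathcal R|$, and the first bound gives $t_a|\mathcal R|\le C(JL\sigma+D_L)\le CT$. ∎

In the remaining lemmas, $\mathcal W$ is the subspace of Step 4. Let $R_j$ consist of the columns of $R$ with label $j$.

*Lemma 3:* On the event of Lemma 2 and five further likely events,
$$
\|\Pi_{\mathcal W}^\perp X_{\mathcal S_a^+}O_a\|_F^2\le CJLt_a,\qquad
\max_{j\in\mathcal J_a}\|\Pi_{\mathcal W}^\perp R_j\|^2\le CJt_a. \tag{21}
$$

*Proof:* Write $t=t_a$ and $O=O_a$. Let $F_j'$ be defined as in (4) for $\mathcal Q_j+\mathcal W_a$. Then $F_j'^T$ vanishes on $\mathcal W_a$, so (15) gives $\|F_j'^TR_j\|^2\le\theta_j$.

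Let $\mathcal G\subseteq\mathcal J_a$ be the set of labels with $\theta_j\le C\sigma$ given by (16). By Theorem 1 and (10), every vector $v$ satisfies
$$
\|\Pi_{\mathcal W}^\perp X_{\mathcal S_a^+}v\|^2=\|\Pi_{\mathcal W}^\perp Rv\|^2\le\frac Ch\sum_{j\in\mathcal G}\|F_j'^TRv\|^2+\eta\|Rv\|^2. \tag{22}
$$

Let $O_{[j]}$ consist of the rows of $O$ with label $j$. Then
$$
\|F_j'^TRO\|_F^2\le2\theta_jh^2\|O_{[j]}\|_F^2+2\|G_j^T(RO-hR_jO_{[j]})\|_F^2 .
$$
The matrix $hR_jO_{[j]}$ is a sum of independent terms and has mean $RO$. If $o_m$ denotes row $m$ of $O$, the last squared norm therefore has mean
$$
(h-1)\sum_m\|e_m\|^2\|o_m\|^2\le4htL .
$$
Also $\sum_j\|O_{[j]}\|_F^2\le L$. Summing (22) over the columns of $O$ and applying Markov's inequality proves the first bound.

For the second, put $\tau=40ht\log(2000NJ)$ and $v_m=(RR^T+\tau I)^{-1/2}e_m$. Apply Proposition 3 to the matrices $(h1_{\{m\text{ has label }j\}}-1)v_mv_m^T$, with $u=4ht/\tau$. It is likely that, for all $j\in\mathcal J_a$,
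$$
RR^T\preceq2hR_jR_j^T+\tau I,\qquad hR_jR_j^T\preceq2RR^T+\tau I. \tag{23}
$$
Set
$$
\Lambda_j=2hR_jR_j^T+\tau I,\qquad A_j=2hR_j^T\Lambda_j^{-1}R,\qquad \Phi_j=\tau\Lambda_j^{-1}R .
$$
Then $R=R_jA_j+\Phi_j$ and $\|\Phi_j\|_F\le\|R\|_F$. By (23),
$$
\frac{A_j^TA_j}{2h}+\frac{\Phi_j^T\Phi_j}{\tau}=R^T\Lambda_j^{-1}R\preceq I .
$$

The matrix $\Phi_j$ is independent of $G_j$. By Proposition 1(b) and (1), it is likely that $\|G_j^T\Phi_j\|\le2\|\Phi_j\|+\|R\|_F/\sqrt k$ for all $j$. For $j\in\mathcal G$ it follows that
$$
\|F_j'^TR\|^2\le C(h\sigma+\tau+T/k)\le C\tau .
$$
Now (22) gives $\|\Pi^\perp_{\mathcal W}R\|^2\le C\tau$, and the second part of (23) gives $\|\Pi^\perp_{\mathcal W}R_j\|^2\le C\tau/h$. Since $J\ge\log N$, this is at most $CJt$. ∎

Assume from now on that Lemmas 2 and 3 hold for both halves, and put $t=t_1+t_2$. Let $D^*$ be the least value of $\|\Pi_{\mathcal U}^\perp X_{\mathcal S}\|_F^2$ over $L$-dimensional subspaces $\mathcal U\subseteq\mathcal W$.

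*Lemma 4:*
$$
D^*\le D_L-\frac13\sum_{m\in\mathcal E}\rho_m+CJLt .
$$

*Proof:* Let $\mathcal S^+=\mathcal S_1^+\cup\mathcal S_2^+$, which contains $\mathcal S$, and put $Y=X_{\mathcal S^+}$. Let $\Omega$ project onto the row space of $\Pi_{\mathcal V}Y$. Define
$$
Y_0=\Pi_{\mathcal V}^\perp Y,\qquad Y_1=\Pi_{\mathcal W}^\perp Y\Omega .
$$
The range of $\Omega$ lies in the direct sum of the ranges of $O_1$ and $O_2$. Hence $\|Y_1\|_F^2\le CJLt$ by (21).

The matrix $\Pi_{\mathcal W}Y\Omega$ has rank at most $L$, and its columns lie in $\mathcal W$. Its error as an approximation of $Y$ is $\Xi=Y_0(I-\Omega)+Y_1$, so
$$
\|\Xi\|_F^2=\|Y_0\|_F^2-\|Y_0\Omega\|_F^2+\|Y_1\|_F^2 .
$$
Put $\mathcal D=\mathcal S^+\setminus\mathcal S$. Since $Y_0=\Xi+Y_0\Omega-Y_1$,
$$
\frac13\sum_{m\in\mathcal D}\rho_m\le\|\Xi_{\mathcal D}\|_F^2+\|Y_0\Omega\|_F^2+\|Y_1\|_F^2 .
$$
Combining the last two displays,
$$
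D^*\le\|\Xi_{\mathcal S}\|_F^2\le\sum_{m\in\mathcal S^+}\rho_m-\frac13\sum_{m\in\mathcal D}\rho_m+2\|Y_1\|_F^2 .
$$
The claim follows because $\mathcal E$ is the union of $\mathcal D$ and the complement of $\mathcal S^+$. ∎

*Lemma 5:* On three further likely events, $\|(I-\Psi\Psi^T)X_{\mathcal S}\|_F^2\le D^*+CJLt$.

*Proof:* Condition on the labels, $\mathcal W$, and $\mathcal S$. Order the columns by label, and write $Z=A+E$ with $A=U^TX_{\mathcal S}$. Let $\Phi$ be block diagonal, its $j$th block consisting of the vectors $\Pi^\perp_{\mathcal W}x_m$ with $m\in\mathcal S$ and label $j$. By Lemmas 2 and 3,
$$
\gamma:=\|\Phi\|^2\le CJt,\qquad\|\Phi\|_F^2\le CT .
$$

By Proposition 1(a) and (1), it is likely that $\|(G_j^{(3)T}U)^+\|\le2$ for all $j$. Condition also on the matrices $G_j^{(3)T}U$. Then $E$ is centered Gaussian, with covariance dominated by that of $2\Gamma\Phi/\sqrt k$ for a standard Gaussian $\Gamma$. Let $U_1,U_2$ be fixed orthonormal matrices, and let $U_1$ have $p$ columns. Jensen's inequality and Proposition 1(b) give
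$$
\mathbb E\|U_1^TEU_2\|\le\frac2{\sqrt k}\big(\sqrt{p\gamma}+\|\Phi U_2\|_F\big). \tag{24}
$$
In particular, it is likely that $\|E\|^2\le C(\gamma+T/k)$.

Let $(\lambda_i,w_i)$ be the eigenpairs of $AA^T$ in decreasing order, and put $\mu=\lambda_{L+1}$. Note that $\sum_{i>L}\lambda_i\le D_L$. Let $\Delta=\widehat U\widehat U^T-\sum_{i\le L}w_iw_i^T$. The quantity to be bounded is
$$
\xi:=\|(I-\Psi\Psi^T)X_{\mathcal S}\|_F^2-D^*=-\operatorname{tr}(\Delta AA^T)=\sum_i|\lambda_i-\mu|\,\|\Delta w_i\|^2. \tag{25}
$$
The last equality holds because $\operatorname{tr}\Delta=0$ and $w_i^T\Delta w_i=\mp\|\Delta w_i\|^2$, with the minus sign for $i\le L$. Since $\operatorname{tr}(\Delta ZZ^T)\ge0$,
$$
\xi\le2\langle E,\Delta A\rangle+L\|E\|^2. \tag{26}
$$

Call $i$ *near* if $\mu/2<\lambda_i<2\mu$, and let $Q$ project onto the near eigenvectors. Every other index has $\max\{\lambda_i,\mu\}\le2|\lambda_i-\mu|$. Decompose
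$$
\Delta A=\Delta(I-Q)A+(I-Q)\Delta QA+Q\Delta QA .
$$
Each term has rank at most $2L$. By (25), the first two have squared Frobenius norms at most $2\xi$ and $4\xi$. Together they contribute at most $5\|E\|\sqrt{L\xi}$ to $\langle E,\Delta A\rangle$.

For the third term, let $b$ count the near indices above $L$. Then $b\mu\le2T$, and
$$
\mu\|\Delta\|_F^2=2\mu\sum_{i>L}\|\Delta w_i\|^2\le2\mu\min\{L,b\}+4\xi .
$$
Let $E_0$ be the compression of $E$ to the near left and right singular vectors of $A$. By (24), it is likely that $\|E_0\|^2\le C(L+b)\gamma/k$. Using $\|E_0\|\le\|E\|$ and $(L+b)\min\{L,b\}\le2Lb$, we obtain
$$
\langle E,Q\Delta QA\rangle\le\|E_0\|\sqrt{2L}\sqrt{2\mu}\,\|\Delta\|_F\le CL\sqrt{\gamma T/k}+4\|E\|\sqrt{L\xi}.
$$

Substituting into (26) and solving for $\xi$ gives $\xi\le CL(\gamma+T/k)$. Since $T/k=J\sigma\le Jt$, this is at most $CJLt$. ∎

Lemmas 4 and 5, together with (20), give
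$$
\|(I-\Psi\Psi^T)X_{\mathcal S}\|_F^2\le D_L+CJL\sigma-\Big(\frac13-\frac{CJL}{s}\Big)\sum_{m\in\mathcal E}\rho_m .
$$
Choose $C_0$ so that the last parenthesis is nonnegative. The right side is then at most $D_L+CLT/k$.

It remains to account for (8). Put $n_m=(I-\Psi\Psi^T)x_m$. Then
$$
\|x_m-\Psi\check x_m\|^2=\|n_m\|^2+\|(G_j^{(4)T}\Psi)^+G_j^{(4)T}n_m\|^2 .
$$
Given $\Psi$, the two Gaussian factors are independent. By Proposition 1(c), the last term has mean $\|n_m\|^2L/(k-L-1)$. It is therefore likely that the total error on $\mathcal S$ is at most
$$
(1+CL/k)(D_L+CLT/k)\le D_L+C_1LT/K
$$
for an absolute constant $C_1$. Taking the constant in (1) and (2) to be at least $\max\{C_1,2C_0\}$ gives (2).

We used Theorem 2 twice and 16 other likely events, so the failure probability is below 0.1. Each iteration of a median intersection costs $O(JKN^2)$ operations. Once the matrices for each partition are formed, all remaining work costs $O(K^2)$ per vector. ∎

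## Appendix V
## Proof of Theorem 4

It suffices to give a random dataset, independent of the measurement matrices, on which every decoder fails with probability above 0.1.

*Parts (a) and (b).* Form at most $L$ disjoint groups of indices. Let all vectors in group $i$ equal $g_i$, where the $g_i$ are independent standard Gaussian vectors. Set the other vectors to zero, so that $D_L=0$.

Suppose that the matrices applied to each group jointly have rank below $N$. Then some unit vector $u_i$ is orthogonal to all their columns, and $u_i^Tg_i$ is a standard normal variable independent of what the decoder sees. Each grouped vector thus satisfies $\Pr\{\|x_m-\widehat x_m\|\le\delta\}\le\delta$ for all $\delta>0$.

As $\varepsilon\to0$, the probability that every grouped vector has squared error above $\varepsilon\|X\|_F^2$ tends to one, uniformly over decoders. All grouped vectors must then be flagged.

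For (a), use one group containing every index. For (b), use $L$ groups of $\lceil N/K\rceil-1$ indices, stopping if the $M$ indices run out. For the statement about fixed partitions in Section IV-C, let each group be a union of at most $\lceil N/K\rceil-1$ parts.

*Part (c).* We may assume that the matrix $P_{(m)}$ applied to $x_m$ is orthonormal. Let $V$ be a uniformly random orthonormal $N\times L$ matrix, and put
$$
x_m=Va_m+g_m,\qquad a_m\sim\mathcal N\big(0,\tfrac NKI_L\big),\qquad g_m\sim\mathcal N(0,I_N),
$$
with $V$ and all the $a_m$ and $g_m$ independent.

Given $V$, the matrices, and the measurements, the $a_m$ are independent Gaussian vectors with covariances
$$
\Sigma_m=\Big(\tfrac KNI+V^TP_{(m)}P_{(m)}^TV\Big)^{-1}\preceq\tfrac NKI .
$$
With probability at least $1/2$, the average of $\|P_{(m)}^TV\|_F^2$ over $m$ is at most $2LK/N$. On that event, the inequality $\operatorname{tr}\Sigma_m\ge L^2/\operatorname{tr}\Sigma_m^{-1}$ and convexity show that the average of $\operatorname{tr}\Sigma_m$ is at least $LN/(3K)$.

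Let $M\to\infty$. A Gaussian measure gives the most mass to a ball of given radius when the ball is centered at its mean. Combine this fact with Proposition 2 and a union bound over the at most $(M+1)^s$ possible sets $\mathcal E$. With conditional probability tending to one, uniformly over schemes,
$$
\sum_{m\notin\mathcal E}\|a_m-V^T\widehat x_m\|^2\ge M\Big(\frac{LN}{3K}-o(1)\Big).
$$
Since
$$
\|V^T(x_m-\widehat x_m)\|^2\ge\tfrac12\|a_m-V^T\widehat x_m\|^2-\|V^Tg_m\|^2,
$$
the error within the range of $V$ is at least $M(LN/(6K)-L-o(1))$.

In the orthogonal complement, the unflagged data have $N-L$ squared singular values, each equal to $M(1+o(1))$. A reconstruction of rank at most $L$ therefore has error at least $M(N-2L-o(1))$ there.

When $K\le N/24$, we have $2L\le LN/(12K)$. The total error is then at least
$$
M\Big(N-L+\frac{LN}{12K}-o(1)\Big).
$$
On the other hand, with probability tending to one, $D_L\le M(N-L+o(1))$ and $\|X\|_F^2\le3MN$. Taking $M$ large and $\varepsilon$ small gives $\kappa\ge1+L/(13K)$. ∎
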